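\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}

\title{Rigidity of forward Nash equilibria for many players under relative performance criteria with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which risk preferences support a forward Nash equilibrium among $n$ specialized investors with relative performance concerns. The criteria have zero volatility and are consistent from every wealth level. Their form is not prescribed: we require only locally uniform bounds on risk aversion and a strengthened Inada condition. The competition weights lie in $(0,1)$. The market coefficients are positive and continuous, and may be constant or driven by the common noise and by factors that span no combination of the idiosyncratic noises. For the arithmetic benchmark we prove that an equilibrium exists if and only if every initial utility is CARA, and that it is then unique and explicit. For the geometric benchmark we prove a corresponding result with CRRA utilities under an explicit nondegeneracy condition. We also classify the mean field equilibria when the coefficients depend on an idiosyncratic factor. Travelling waves show that non-CARA equilibria can exist if one asset carries no common noise or if the condition on the factors is dropped.
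\end{abstract}

\noindent\textbf{Keywords:} Forward relative performance process, Forward Nash equilibrium, Asset specialization, Random coefficients, Mean field game

\noindent\textbf{JEL Classification:} G11, C73

\section{Introduction}

We consider fund managers who each trade a bond and one risky asset of their own, and who compare their wealth with the average wealth of the group. The assets are correlated through a common noise and their coefficients may be random. We ask which risk preferences are compatible with a forward Nash equilibrium.

A forward performance process starts from an initial utility. It evolves so that it is a supermartingale along every strategy and a martingale along an optimal one. We work with processes of zero volatility. Without competition, Musiela and Zariphopoulou \cite{MZ} showed that the admissible initial utilities form an infinite-dimensional family. Their method is to transform the inverse marginal utility into a solution of the heat equation. Under asset specialization the benchmark cannot be hedged, and this transformation no longer linearizes the problem.

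Previous studies of asset specialization therefore assume Constant Absolute Risk Aversion (CARA) or Constant Relative Risk Aversion (CRRA). Lacker and Zariphopoulou \cite{LZ} solve the backward game, and dos Reis and Platonov \cite{RP1,RP2} solve the forward game with constant coefficients. Anthropelos, Geng and Zariphopoulou \cite{AGZ} treat two CRRA agents with random coefficients. Park \cite[Theorems 5, 6, 9 and 10]{P} gives existence results for $n$ agents and for the mean field limit with random coefficients. Broux-Quemerais, Matoussi and Zhou \cite{BMZ} construct CRRA equilibria with nonzero volatility. Zariphopoulou \cite{Z} allows general utilities, but in a common market. The admissible initial utilities under asset specialization are raised as an open question in \cite[after Proposition 3]{AGZ} and in \cite[after Definition 3]{P}; see also \cite[Sect.~3.2]{RP1}. To our knowledge, no classification has been obtained.

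In this article we strengthen the existence theorems to classification theorems. We work with \emph{regular} criteria, whose risk aversion obeys locally uniform bounds and a strengthened Inada condition (Definition \ref{def:reg}). No upper bound on growth is imposed. Our results are as follows.
\begin{enumerate}
\item For the arithmetic benchmark, a regular equilibrium exists if and only if all initial utilities are CARA, and it is then unique (Theorem \ref{thm:cara}). This holds in every market satisfying assumption (H) below. That assumption asks for positive continuous coefficients, weights in $(0,1)$, and a residual idiosyncratic noise that the coefficients do not reveal. Constant coefficients are included.
\item For the geometric benchmark, under (H), every agent in a regular equilibrium is CRRA at every nondegenerate time. This gives necessity and uniqueness under explicit conditions on the data (Theorem \ref{thm:crra}).
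\item In the mean field game, a regular equilibrium must be CARA, respectively CRRA, when the coefficients depend on an idiosyncratic factor in the sense of assumption (M) (Theorems \ref{thm:mfcara} and \ref{thm:mfcrra}).
\item Regular non-CARA equilibria exist in some markets that violate (H) (Proposition \ref{prop:sharp}).
\end{enumerate}

Our formulation differs from that of \cite{P} in three ways. First, we use the realized average wealth, as in \cite{LZ,RP1}, while the computations of \cite{P} use its conditional mean given the common noise. Second, we require consistency from every time and wealth level. This yields the random partial differential equation from which the criteria of \cite{AGZ,RP1} are built. We make no claim about consistency from a single initial wealth. Third, the time derivative in \cite[Proposition 3]{P} treats the risk tolerance and the competition weight as constants. We keep their derivatives and prove existence afresh. The weight may then be random, but under (H) it determines the evolution of the risk tolerance. Restrictions on a random risk tolerance are known for a single agent from \v{Z}itkovi\'c \cite{Zi}.

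The proof rests on a feedback effect. An agent with nonconstant risk aversion changes her position as her wealth moves. Her competitors respond, and this changes the risk that she cannot hedge. Her criterion must therefore solve a whole interval of ill-posed equations from one initial datum. We show that the marginal utility and its inverse then both extend to entire functions, which forces constant risk aversion. The classical tools we adapt are Gevrey estimates by majorants \cite{F,G}, the Remez inequality \cite{BE}, and the change of measure used in support theorems \cite{SV}. Travelling waves for risk aversion appear, for a different control problem, in Ishimura and \v{S}ev\v{c}ovi\v{c} \cite{IS}.

Sect.~\ref{sec2} contains the forward equation and the rigidity results for one agent. Sect.~\ref{sec3} treats the arithmetic benchmark, and Sect.~\ref{sec4} the geometric one.

\section{Underlying spaces and preliminaries}\label{sec2}

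The space $(\Omega,\mathcal F,\mathbb F,\PP)$ satisfies the usual conditions. It carries independent $\mathbb F$-Brownian motions $W^0$ (the common noise) and $W,W^1,\dots,W^n$. A process is \emph{locally bounded} if its paths are bounded on bounded time intervals. We put $\epsilon=0$ for the arithmetic benchmark and $\epsilon=1$ for the geometric one.

\subsection{The forward equation}

Let $\mu,\nu,\sigma$ be progressively measurable and locally bounded, and let $\Sigma=\nu^2+\sigma^2$ have a locally bounded inverse. A strategy $\pi$ is \emph{admissible} if it is progressively measurable and $\int_0^t\pi_u^2\dd u<\infty$ a.s.\ for all $t$. The wealth ($\epsilon=0$) or log-wealth ($\epsilon=1$) satisfies
\begin{equation}\label{eq:xi}
\dd\xi_t=\big(\pi_t\mu_t-\tfrac\epsilon2\pi_t^2\Sigma_t\big)\dd t+\pi_t(\nu_t\dd W_t+\sigma_t\dd W^0_t).
\end{equation}
A \emph{benchmark} is an It\^o process $\dd N_t=\zeta_t\dd t+b_t\dd W_t^0+\dd N_t^\perp$. Here $N^\perp$ is a continuous local martingale orthogonal to $W$ and $W^0$, with $\dd\langle N^\perp\rangle_t=v_t\dd t$. Put $Y=\xi-N$.

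\begin{definition}\label{def:fw}
A \emph{criterion} is an adapted random field $V$ on $\R\times[0,\infty)$ such that $V,V_y,V_{yy},V_{yyy}$ are jointly continuous,
\[
V_y>0,\qquad a:=\epsilon-V_{yy}/V_y>0,
\]
and $V(y,t)=V(y,0)+\int_0^t\partial_tV(y,u)\dd u$. Here $\partial_tV$ is progressively measurable and continuous in $y$, and $\sup_{|y|\le R}|\partial_tV|$ is locally integrable in time for each $R$.

A criterion is a \emph{forward relative performance} for $N$ if the following holds for each $(s,y)$. When $Y$ is started from $y$ at time $s$, the process $V(Y_t,t)$, $t\ge s$, is a local supermartingale for every admissible strategy and a local martingale for some admissible strategy.
\end{definition}

We call $a$ the risk aversion of $V$. Define
\begin{equation}\label{eq:gl}
g=v+\frac{\nu^2b^2}{\Sigma},\qquad l=\frac{(\mu-\epsilon\sigma b)^2}{\Sigma},\qquad
\beta=\frac{\mu\sigma b}{\Sigma}-\zeta+\frac\epsilon2\Big(g-\frac{\sigma^2b^2}{\Sigma}\Big),
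\end{equation}
and $F_t(a)=\frac12(g_ta-l_t/a)$. The quantity $g$ is the unhedgeable variance of the benchmark. If $\mu,\nu>0$, then $g+l>0$, since $g=0$ forces $b=0$.

\begin{proposition}[Best responses]\label{prop:br}
A forward relative performance satisfies, a.s., for a.e.\ $t$ and all $y$,
\begin{equation}\label{eq:V}
\partial_tV=V_y\big(F_t(a)-\beta_t\big).
\end{equation}
The process $V(Y_t,t)$ is then a local martingale if and only if $\pi_t=\hat\pi(Y_t,t)$ a.e., where
\begin{equation}\label{eq:pihat}
\hat\pi(y,t)=\frac1{\Sigma_t}\Big(\sigma_tb_t+\frac{\mu_t-\epsilon\sigma_tb_t}{a(y,t)}\Big).
\end{equation}
Conversely, a criterion satisfying \eqref{eq:V} is a forward relative performance if $1/a$ is bounded and uniformly Lipschitz in $y$.
\end{proposition}

\begin{proof}
Put $\Delta=\partial_tV-V_y(F_t(a)-\beta_t)$. By It\^o's formula and completion of the square, the drift of $V(Y_t,t)$ is
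\begin{equation}\label{eq:drift}
\Delta(Y_t,t)-\tfrac12(aV_y)(Y_t,t)\,\Sigma_t\big(\pi_t-\hat\pi(Y_t,t)\big)^2.
\end{equation}
This proves the converse, because the feedback equation for $Y$ then has Lipschitz coefficients.

Let $V$ be a forward relative performance. Start from a rational $(s,y)$ and use $\pi_t=\hat\pi(y,t)$. Then \eqref{eq:drift} is nonpositive for a.e.\ $t>s$. Letting $s\uparrow t$ gives $\Delta(y,t)\le0$. By continuity in $y$, this holds for all $y$ and a.e.\ $t$.

Hence a martingale strategy started from $(s,y)$ satisfies $\pi_t=\hat\pi(Y_t^{s,y},t)$ and $\Delta(Y^{s,y}_t,t)=0$ a.e. While $|Y^{s,y}-y|\le1$, the drift and variance rate of $Y^{s,y}$ are dominated by a locally integrable process that does not depend on $s$. So $Y_t^{s,y}\to y$ in probability as $s\uparrow t$. Fubini's theorem and continuity in $y$ give $\Delta=0$. The remaining claim follows from \eqref{eq:drift}.
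\end{proof}

If $a(\cdot,t)$ is constant for each $t$, then \eqref{eq:V} is a transport equation. In this case
\begin{equation}\label{eq:transport}
V(y,t)=V(y+K_t,0),\qquad K_t=\int_0^t\big(F_u(a)-\beta_u\big)\dd u,
\end{equation}
and so $a$ is also constant in time. Conversely, \eqref{eq:transport} solves \eqref{eq:V} whenever $a(\cdot,0)$ is constant.

Suppose that $g,l,\beta$ are continuous. Then $w=\epsilon y-\log V_y$ satisfies $w_y=a$ and $\partial_tw=(a-\epsilon)(F_t(a)-\beta_t)-\partial_yF_t(a)$. Hence $a$ is a weak solution of
\begin{equation}\label{eq:a}
\partial_ta+\beta_t\,\partial_ya=\partial_y\big[(a-\epsilon)F_t(a)\big]-\partial_y^2F_t(a).
\end{equation}
In the reversed time $\tau=-t$ this is a parabolic equation in divergence form, with diffusion coefficient $\frac12(g+l/a^2)$. We use the following standard interior estimates \cite[Chapters III--V]{LSU}. They hold up to the last value of $\tau$, that is, up to the first value of $t$.
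\begin{itemize}
\item[(R1)] Suppose that $|\log a|,|\log(g+l)|,|\beta|\le L$ on $[-R-1,R+1]\times[s,s+2T]$. Then a H\"older norm of $a$ and the $L^2$ norm of $a_y$ on $[-R,R]\times[s,s+T]$ are bounded in terms of $L,R,T$. The H\"older exponent also depends only on these constants.
\item[(R2)] Suppose that $g,l$ are constant, $g+l>0$ and $\beta=0$. Then a positive continuous weak solution on $\R\times[0,T)$ with $a_y\in L^2_{\rm loc}$ is $C^\infty$ there.
\end{itemize}

\subsection{A rigidity theorem for the initial datum}

Solutions of parabolic equations are of Gevrey order two in time. We need a version in which the Gevrey constant does not depend on the size of the solution or of the nonlinearity.

\begin{lemma}\label{lem:gev}
There is a universal constant $\gamma_0$ with the following property. Let $I_0\subset I$ be compact intervals, and let $u\in C^\infty(I\times[-T_0,0])$ solve $\partial_\tau u=\Phi(u,u_y,u_{yy})$. Assume that $\Phi$ is real analytic near the range of $(u,u_y,u_{yy})$, and that $D=\partial\Phi/\partial u_{yy}$ is positive along $u$. If both ends of $I$ are at distance at least $\rho$ from $I_0$ in the metric $D(y,0)^{-1/2}|\dd y|$, then
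\[
\limsup_{k\to\infty}\Big(\frac{\sup_{I_0}|\partial_\tau^ku(\cdot,0)|}{k!^2}\Big)^{1/k}\le\frac{\gamma_0}{\rho^2}.
\]
\end{lemma}

\begin{proof}
Use the variables $\rho^{-1}\int D(y,0)^{-1/2}\dd y$ and $\tau/\rho^2$. We may then assume that $\rho=1$ and $D(\cdot,0)=1$. Now $\Phi$ also depends smoothly on $y$, through a linear change of its arguments. Choose $T>0$ so that $u$ is defined and $\frac12\le D\le2$ for $-2T\le\tau\le0$. For $d\in(0,1]$ put
\[
\mathcal Q_d=\{y:\operatorname{dist}(y,I_0)\le1-d\}\times[-(2-d)T,0],\qquad
\|f\|_{k,d}=\sup_{\mathcal Q_d}|f|+(d/k)^{1/2}[f]_{\mathcal Q_d},
\]
where $[\,\cdot\,]$ is the parabolic H\"older seminorm of exponent $\frac12$. These norms are submultiplicative and decrease with $k$. Write $u_k=\partial_\tau^ku$ and $\mathbf u_k=(u_k,\partial_yu_k,\partial_y^2u_k)$. Let $n_k(d)$ be the sum of the norms $\|\cdot\|_{k,d}$ of $u_{k+1}$ and of the three components of $\mathbf u_k$.

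Let $\Phi^{(m)}$ be the $m$-th derivative of $\Phi$ in $(u,u_y,u_{yy})$, evaluated along $u$. Differentiating the equation $k$ times gives
\[
\partial_\tau u_k=\Phi^{(1)}[\mathbf u_k]+R_k,\qquad
R_k=k!\sum_{m=2}^k\ \sum_{\substack{k_1+\dots+k_m=k\\k_j\ge1}}\frac{\Phi^{(m)}}{m!}\Big[\frac{\mathbf u_{k_1}}{k_1!},\dots,\frac{\mathbf u_{k_m}}{k_m!}\Big].
\]
By the Cauchy estimates, $\Phi^{(m)}/m!$ has norm at most $B^m$ as a multilinear map for each $\|\cdot\|_{k,d}$, with $B$ independent of $m,k,d$.

Put $d'=d(1-1/k)$. There is $k_0\ge2$, depending on $u$ and $\Phi$, such that the following holds for $k>k_0$. Each backward cylinder of radius $d/k$ based in $\mathcal Q_d$ lies in $\mathcal Q_{d'}$. After it is rescaled to unit size, the seminorm of $D$ and the H\"older norms of the lower order coefficients of $\Phi^{(1)}$ are at most $1$. The interior Schauder estimate \cite[Chapter IV]{LSU} on these cylinders therefore gives, with a \emph{universal} constant $S$,
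\begin{equation}\label{eq:sch}
n_k(d)\le S\big((k/d)^2\,n_{k-1}(d')+\|R_k\|_{k,d'}\big).
\end{equation}
Here we used $\sup_{\mathcal Q_{d'}}|u_k|\le n_{k-1}(d')$.

Set $\gamma_0=128S$, and choose $c>0$ with $16Bc\le\frac12$ and $4S(16B)^2c\le1$. For $A>0$ put
\[
G_k=\prod_{j=1}^k(A+\gamma_0j),\qquad M_k(d)=c\,d^{-2k}k!\,G_k\,k^{-2}.
\]
Choose $A$ so large that $n_k(d)\le M_k(d)$ for $1\le k\le k_0$ and all $d$. We prove this inequality for all $k$ by induction. Since $(d/d')^{2k}\le16$,
\[
(k/d)^2n_{k-1}(d')\le\frac{64k}{A+\gamma_0k}M_k(d)\le\frac{M_k(d)}{2S}.
\]
Next, $G_{k_1}\cdots G_{k_m}\le G_k$. Also $\sum_{j=1}^{k-1}j^{-2}(k-j)^{-2}\le16k^{-2}$, so the sum of $(k_1\cdots k_m)^{-2}$ over $k_1+\dots+k_m=k$ is at most $16^{m-1}k^{-2}$. Thus
\[
\|R_k\|_{k,d'}\le\frac{M_k(d)}c\sum_{m\ge2}(16Bc)^m\le2(16B)^2c\,M_k(d)\le\frac{M_k(d)}{2S}.
\]
By \eqref{eq:sch} the induction is complete. Take $d=1$ and note that $(G_k/k!)^{1/k}\to\gamma_0$.
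\end{proof}

Our strengthened Inada condition is
\begin{equation}\label{eq:inada}
\int_{-\infty}^0\min\{1,a(y)\}\dd y=\int_0^\infty\min\{1,a(y)\}\dd y=\infty.
\end{equation}
The usual Inada conditions are the same with $a$ in place of $\min\{1,a\}$. The two agree if, near each end of $\R$, the function $a$ is bounded, bounded away from zero, or monotone.

\begin{theorem}\label{thm:rigid}
Let $a_0>0$ be continuous and satisfy \eqref{eq:inada}, and let $J\subset[0,1]$ be an interval of positive length. Suppose that for each $q\in J$, equation \eqref{eq:a} with $(g,l,\beta)=(q,1-q,0)$ has a positive $C^\infty$ solution on some strip $\R\times[0,T_q)$ with $a(\cdot,0)=a_0$. Then $a_0$ is constant.
\end{theorem}

\begin{proof}
\emph{Step 1: two equations.} Fix $q\in J$ and put $\tau=-t$. By \eqref{eq:a} there is a smooth $w$ with $w_y=a$, $w(0,0)=0$ and
\[
\partial_\tau w=\frac12\Big(q+\frac{1-q}{w_y^2}\Big)w_{yy}-\frac12(w_y-\epsilon)\Big(qw_y-\frac{1-q}{w_y}\Big).
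\]
The function $w_0=w(\cdot,0)$ does not depend on $q$. By \eqref{eq:inada} it is a diffeomorphism of $\R$. The spatial inverse $h(z,\tau)$ of $w$ is defined for $z$ in any compact interval and $\tau$ near $0$, and
\[
\partial_\tau h=\frac12\Big(\frac q{h_z^2}+1-q\Big)h_{zz}+\frac12(1-\epsilon h_z)\Big(\frac q{h_z}-(1-q)h_z\Big).
\]
Let $E(y)=y$ if $\epsilon=0$ and $E(y)=e^y$ if $\epsilon=1$. Put $m=e^{-w}$ and $H=E(h)$, and write $m_0,H_0,h_0$ for the values at $\tau=0$. Each of $m,H$ solves an equation $\partial_\tau u=q\Phi_1+(1-q)\Phi_0$, where $\Phi_0,\Phi_1$ are analytic functions of $u$ and its first two space derivatives. At the ends of $[0,1]$ these equations are linear:
\begin{equation}\label{eq:lin}
\partial_\tau m=\tfrac12(m_{yy}+\epsilon m_y)\quad(q=1),\qquad \partial_\tau H=\tfrac12(H_{zz}-H_z)\quad(q=0).
\end{equation}
For both equations and every $q$, the metric in Lemma \ref{lem:gev} dominates $\min\{1,a_0\}|\dd y|$, where $z=w_0(y)$ in the case of $H$. By \eqref{eq:inada} we may take $\rho$ arbitrarily large. So the upper limit in Lemma \ref{lem:gev} is zero for $u\in\{m,H\}$, for every $q\in J$ and every $I_0$.

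\emph{Step 2: extrapolation in $q$.} Repeated use of the equation gives $\partial_\tau^ku(\cdot,0)=P_k(q,\cdot)$. Here $P_k$ is a polynomial in $q$ of degree at most $k$, whose coefficients depend only on $u(\cdot,0)$. Fix $I_0$ and $\eta>0$. The sets
\[
J_L=\{q\in J:\ \sup\nolimits_{I_0}|P_k(q,\cdot)|\le L\eta^kk!^2\text{ for all }k\}
\]
are relatively closed and increase to $J$ as $L\to\infty$. One of them has measure at least $|J|/2$. The Remez inequality \cite[Sect.~5.1]{BE} gives $\sup_{[0,1]}|P|\le(4/|J'|)^k\sup_{J'}|P|$ for a polynomial of degree at most $k$ and a set $J'\subset[0,1]$ of positive measure. Hence
\[
\sup\nolimits_{I_0}|P_k(q,\cdot)|\le L(8\eta/|J|)^kk!^2\qquad\text{for all }q\in[0,1].
\]
Take $q=1$ for $m$ and $q=0$ for $H$, and use \eqref{eq:lin}. For $(f,\gamma)=(m_0,\epsilon)$ and $(f,\gamma)=(H_0,-1)$, and for every $\eta>0$, we get
\[
\sup\nolimits_{I_0}|(\partial^2+\gamma\partial)^kf|\le L_\eta\,\eta^kk!^2.
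\]
Put $\tilde f(x)=e^{\gamma x/2}f(x)$. Then $\tilde f^{(2k)}=e^{\gamma x/2}(\partial^2+\gamma\partial+\gamma^2/4)^kf$. By the binomial formula, $\tilde f^{(2k)}$ obeys bounds of the same form. Odd derivatives are controlled by interpolation. Since $k!^2\le(2k)!$ and $\eta,I_0$ are arbitrary, $m_0$ and $H_0$ extend to entire functions.

\emph{Step 3: zeros.} We use the following observation. Let $f,G,\tilde E$ be entire, with $f$ nonconstant and positive on $\R$, and suppose that $G(\log f(x))=\tilde E(x)$ on $\R$. If $f$ has a zero $x_0\in\mathbb C$, then $G(z)$ has a finite limit as $z\to-\infty$ along $\R$.

To see this, continue $\log f$ along a path that avoids the zeros of $f$ and ends close to $x_0$. The identity persists along the path. Near $x_0$ write $f=\phi^p$, where $\phi$ is conformal and $\phi(x_0)=0$. After multiplying $\phi$ by a root of unity, $\phi=\exp(\frac1p\log f)$ for the branch we reached. Then $G(z)=\tilde E(\phi^{-1}(e^{z/p}))$ on an open subset of a left half-plane on which the right side is holomorphic. So this holds on the whole half-plane, and $G(z)\to\tilde E(x_0)$.

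On $\R$ we have $H_0(-\log m_0)=E$, and $H_0(z)\to\infty$ as $z\to+\infty$. Hence $m_0$ has no zeros and $w_0$ is entire. If $\epsilon=0$, then $h_0=H_0$ is entire. If $\epsilon=1$, then $m_0(\log H_0(z))=e^{-z}$, and $m_0(y)\to\infty$ as $y\to-\infty$. Hence $H_0$ has no zeros and $h_0$ is again entire. Thus $h_0\circ w_0$ is the identity on $\mathbb C$. An injective entire function is affine, so $a_0=w_0'$ is constant.
\end{proof}

\begin{corollary}\label{cor:approx}
Let $a_0$ and $J$ be as in the first sentence of Theorem \ref{thm:rigid}, and let $T>0$. Suppose that for each $q\in J$ there are positive solutions $a^r$, $r\in\mathbb N$, of \eqref{eq:a} on $\R\times[0,T]$, with $a^r,a^r_y$ and the coefficients $g^r,l^r\ge0$, $\beta^r$ continuous, such that:
\begin{itemize}
\item[(i)] $\log(g^r+l^r)$, $\beta^r$ and $\log a^r$ are bounded on compact sets, uniformly in $r$;
\item[(ii)] $a^r(\cdot,0)\to a_0$ locally uniformly;
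\item[(iii)] $\sup_{t\le T}\big|\int_0^t\big(g^r-q(g^r+l^r)\big)\dd u\big|\to0$.
\end{itemize}
Then $a_0$ is constant.
\end{corollary}

\begin{proof}
Replace $a^r(y,t)$ by $a^r(y+\int_0^t\beta^r,t)$ and use the clock $\int_0^t(g^r+l^r)$. On a common time interval we may thus assume that $\beta^r=0$ and $g^r+l^r=1$. By (iii), $g^r\to q$ weakly-$*$. By (R1), a subsequence of $a^r$ converges locally uniformly, and its derivatives converge weakly in $L^2_{\rm loc}$. Equation \eqref{eq:a} is linear in $(g,l)$, so the limit solves it with $(g,l)=(q,1-q)$ and datum $a_0$. The limit is smooth by (R2), and Theorem \ref{thm:rigid} applies.
\end{proof}

\subsection{Random coefficients}

Let $\Theta=(Z,C)$ be a continuous adapted process with values in $\R^d\times\mathcal O$, where $\mathcal O$ is an open subset of a Euclidean space.

\begin{definition}\label{def:reg}
A process or random field $f$ is \emph{tame} if for each compact $\mathcal K\subset\R^d\times\mathcal O$ and each $R$ there is a constant $L$ with the following property. Almost surely, $|f(y,t)|\le L$ whenever $|y|\le R$, $t\le R$ and $\Theta([0,t])\subset\mathcal K$. A criterion is \emph{regular} if $\log a$ is tame and, a.s., $a(\cdot,t)$ satisfies \eqref{eq:inada} for all $t$.
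\end{definition}

Thus risk aversion may not explode or vanish at bounded wealth levels while the state stays in a compact set. For example, a criterion is regular if its risk aversion lies between two positive constants.

The next result applies under the following conditions.
\begin{itemize}
\item[(S1)] $Z$ is an It\^o process with tame drift and volatility. There is a $d$-dimensional $\mathbb F$-Brownian motion $\widetilde W$ that remains a Brownian motion when $\mathbb F$ is enlarged by the whole path of $C$. Put $\Gamma_t=\dd\langle Z,\widetilde W\rangle_t/\dd t$.
\item[(S2)] $V^1,\dots,V^d$ are regular criteria. They solve \eqref{eq:V} with continuous coefficients $(g^j,l^j,\beta^j)$, and $\beta^j$ and $\log(g^j+l^j)$ are tame.
\item[(S3)] Put $\mathbf a(z,t)=(a^j(z_j,t))_{j\le d}$ and $\Xi(z,t)=(z,C_t,\mathbf a(z,t))$. There are continuous functions $Q$, with values in $[0,1]$, and $D$, defined on an open set containing the values of $\Xi$, such that for a fixed index $i$,
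\[
q_t:=\frac{g^i_t}{g^i_t+l^i_t}=Q(\Xi(Z_t,t)),\qquad|\det\Gamma_t|\ge D(\Xi(Z_t,t)).
\]
\end{itemize}

\begin{proposition}\label{prop:steer}
Assume (S1)--(S3) and fix $s\ge0$. Then $a^i(\cdot,s)$ is a.s.\ constant on the event that some $h\in\R^d$ satisfies
\begin{equation}\label{eq:h}
Q(\Xi(Z_s+h,s))\ne Q(\Xi(Z_s,s)),\qquad D(\Xi(Z_s+uh,s))>0\quad\text{for all }u\in[0,1].
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} Condition \eqref{eq:h} is open in $h$. By continuity, the event is, up to a null set, a countable union of events $A\in\mathcal F_s$ of the following kind. There are deterministic $h$, $\varrho>0$, $T_1>0$, a compact set $\mathcal K$ and an interval $J\subset[0,1]$ of positive length such that, on $A$:
\begin{itemize}
\item[(A1)] $\Theta([0,s])\subset\mathcal K$ and $\PP(\sup_{s\le t\le s+T_1}|C_t-C_s|\le\varrho\mid\mathcal F_s)\ge\frac34$.
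\item[(A2)] If $u\in[0,1]$, $|z-Z_s-uh|\le\varrho$ and $|c-C_s|\le\varrho$, then $(z,c)\in\operatorname{int}\mathcal K$. If also $|\alpha-\mathbf a(z,s)|\le\varrho$, then $D(z,c,\alpha)>\varrho$. In that case $Q(z,c,\alpha)<\inf J$ when $u=0$, and $Q(z,c,\alpha)>\sup J$ when $u=1$.
\end{itemize}
The roles of $u=0$ and $u=1$ in the last sentence may be reversed. That case is treated by changing the sign of $e_t$ below.

Let $\tau$ be the first time after $s$ at which $\Theta\notin\operatorname{int}\mathcal K$. The drift and volatility of $Z$ have deterministic bounds up to $\tau\wedge(s+T_1)$ on $A$. Decrease $T_1$ so that any It\^o process obeying these bounds moves by more than $\varrho$ during $[s,s+T_1]$ with conditional probability at most $\frac14$. By (R1) and tameness, there is a deterministic $T\in(0,T_1/2]$ such that, on $A\cap\{\tau>s+T_1\}$,
\begin{equation}\label{eq:equi}
|\mathbf a(z,t)-\mathbf a(z,s)|\le\varrho\qquad\text{for }t\in[s,s+T]\text{ and }z\text{ in the projection of }\mathcal K.
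\end{equation}

\emph{Step 2: change of measure.} Fix $q\in J$ and $\eta>0$. Let $\phi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $A$ define
\[
\varsigma=\tau\wedge(s+T_1)\wedge\inf\{t\ge s:D(\Xi(Z_t,t))\le\varrho\},
\]
\[
e_t=\int_s^{t\wedge\varsigma}(g^i_r+l^i_r)(q-q_r)\dd r,\qquad u_t=\phi(e_t/\eta).
\]
The process $\lambda_t=1_A1_{\{s\le t<\varsigma\}}\dot u_t\,\Gamma_t^{-1}h$ is bounded. Let $\mathbb Q\sim\PP$ have density $\mathcal E(\int\lambda\cdot\dd\widetilde W)_{s+T_1}$. By (S1), the density process is also a martingale in the enlarged filtration. So $\mathbb Q=\PP$ on $\mathcal F_s\vee\sigma(C)$.

By Girsanov's theorem, on $A$ the drift and volatility of $Z_t-u_th$ under $\mathbb Q$ are those of $Z$ under $\PP$. Hence, on $A$, the following event $G$ has $\mathbb Q(G\mid\mathcal F_s)\ge\frac12$:
\[
|C_t-C_s|\le\varrho\ \text{ on }[s,s+T_1],\qquad|Z_t-Z_s-u_th|\le\varrho\ \text{ on }[s,\tau\wedge(s+T_1)].
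\]
On $A\cap G$, (A2) gives $\tau>s+T_1$. Then \eqref{eq:equi} and (A2) give $\varsigma\ge s+T$. They also show that, on $[s,s+T]$, we have $\dot e_t>0$ when $e_t\le0$ and $\dot e_t<0$ when $e_t\ge\eta$. So $0\le e_t\le\eta$ there.

We have shown the following for every $A'\in\mathcal F_s$ with $A'\subset A$ and $\PP(A')>0$. With positive $\PP$-probability, $A'$ occurs, $\Theta([0,s+T_1])\subset\mathcal K$, and
\[
\sup_{s\le t\le s+T}\Big|\int_s^t\big(g^i-q(g^i+l^i)\big)\dd r\Big|\le\eta.
\]
Neither $T$ nor $\mathcal K$ depends on $q$, $\eta$ or $A'$.

\emph{Step 3: conclusion.} Assume $\PP(A)>0$. For a.e.\ $\omega\in A$, the function $a_0=a^i(\cdot,s,\omega)$ satisfies \eqref{eq:inada} and lies in the support of the law of $a^i(\cdot,s)$ under $\PP(\cdot\mid A)$. Here the law is taken on the separable metric space $C(\R)$. For $r\in\mathbb N$, apply Step 2 with $\eta=1/r$ and $A'=A\cap\{\operatorname{dist}(a^i(\cdot,s),a_0)<1/r\}$. Choose one sample point from each resulting event, outside the null set where (S2) fails. This gives a sequence as in Corollary \ref{cor:approx}, for each $q\in J$. So $a_0$ is constant.
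\end{proof}

The variation of $q_t$ is essential, as the next lemma shows.

\begin{lemma}[Travelling waves]\label{lem:wave}
Let $q\in(0,1]$ and $\epsilon<a_1<a_2$. There are a constant $c$ and a smooth, Lipschitz, strictly decreasing function $\alpha:\R\to(a_1,a_2)$ with the following property. Whenever $g=q(g+l)$, there is a forward relative performance with
\[
a(y,t)=\alpha\Big(y+\int_0^t\big(c(g_u+l_u)-\beta_u\big)\dd u\Big).
\]
\end{lemma}

\begin{proof}
Put $F^q(a)=\frac12(qa-(1-q)/a)$. The function $(a-\epsilon)F^q(a)$ is strictly convex on $(0,\infty)$. Choose $c,\lambda$ so that $f(a)=(a-\epsilon)(F^q(a)-c)+\lambda$ vanishes at $a_1$ and $a_2$. Then $f<0$ on $(a_1,a_2)$. Also $\lambda\ne0$, because $F^q$ is strictly increasing. Let $\alpha$ solve $(F^q)'(\alpha)\alpha'=f(\alpha)$ with $\alpha(0)\in(a_1,a_2)$, and put
\[
\mathcal V(y)=\lambda^{-1}\big(F^q(\alpha(y))-c\big)\exp\int_0^y(\epsilon-\alpha).
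\]
Differentiation gives $\mathcal V'=\exp\int_0^y(\epsilon-\alpha)$, so $\lambda\mathcal V+c\mathcal V'=\mathcal V'F^q(\alpha)$. With $L_t=\int_0^t(g+l)$, the field $e^{\lambda L_t}\mathcal V(y+cL_t-\int_0^t\beta)$ solves \eqref{eq:V}. Now apply Proposition \ref{prop:br}.
\end{proof}

\section{CARA risk preferences}\label{sec3}

In this section $\epsilon=0$ and the benchmark is the arithmetic average. We do not assume that the utilities are CARA; this will be a conclusion. We keep $\epsilon$ in the formulas that are used again in Sect.~\ref{sec4}.

\subsection{The $n$-agent game}\label{sec31}

Let $n\ge2$ and let $\mathcal F_0$ be trivial. Agent $i$ invests the amount $\pi^i$ in an asset with discounted return $\mu^i_t\dd t+\nu^i_t\dd W^i_t+\sigma^i_t\dd W^0_t$, whose coefficients are as in Sect.~\ref{sec2}. Her wealth $X^i=\xi^i$ follows \eqref{eq:xi}. Her competition weight $\theta^i_t\in[0,1]$ is adapted and absolutely continuous, with locally bounded derivative. She evaluates $U^i(X^i_t-\theta^i_t\overline X_t,t)$, where $\overline X=\frac1n\sum_jX^j$. The initial utility $u^i=U^i(\cdot,0)$ is given. Put
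\[
\kappa^i=1-\frac{\theta^i}n,\qquad\vartheta^i=\frac{\theta^i}{n\kappa^i},\qquad N^i=\vartheta^i\sum_{j\ne i}\xi^j,\qquad Y^i=\xi^i-N^i.
\]
Then $X^i-\theta^i\overline X=\kappa^iY^i$, so we set $V^i(y,t)=U^i(\kappa^i_ty,t)$. The characteristics of $N^i$ are
\[
b^i=\vartheta^i\sum_{j\ne i}\pi^j\sigma^j,\qquad v^i=(\vartheta^i)^2\sum_{j\ne i}(\pi^j\nu^j)^2,
\]
\[
\zeta^i=\vartheta^i\sum_{j\ne i}\big(\pi^j\mu^j-\tfrac\epsilon2(\pi^j)^2\Sigma^j\big)+\dot\vartheta^i\sum_{j\ne i}\xi^j.
\]
They define $g^i,l^i,\beta^i$ through \eqref{eq:gl}.

\begin{definition}[Forward Nash equilibrium]\label{def:nash}
Pairs $(U^i,\pi^i)_{i\le n}$ with admissible $\pi^i$ form a forward Nash equilibrium if, for each $i$, $V^i$ is a forward relative performance for $N^i$ and $V^i(Y^i_t,t)$ is a local martingale.
\end{definition}

We first solve the simultaneous best responses. Let $\delta^i_t$ be the risk tolerance $-U^i_x/U^i_{xx}$ at the current relative wealth, so that
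\begin{equation}\label{eq:adelta}
a^i(Y^i_t,t)=\epsilon+\kappa^i_t(1/\delta^i_t-\epsilon).
\end{equation}
Put $\Pi=\frac1n\sum_j\pi^j\sigma^j$ and
\[
\Lambda^i=\Sigma^i-(1-\epsilon\delta^i)\frac{\theta^i(\nu^i)^2}n,\qquad
\varphi_n=\frac1n\sum_j\frac{\delta^j\mu^j\sigma^j}{\Lambda^j},\qquad
\psi_n=\frac1n\sum_j\frac{(1-\epsilon\delta^j)\theta^j(\sigma^j)^2}{\Lambda^j}.
\]
We have $\Lambda^i\ge\Sigma^i/2$, and $\psi_n<1$ if all $\nu^j$ are nonzero. By \eqref{eq:pihat}, the best response condition reads
\[
(a^i-\epsilon)(\pi^i\Sigma^i-\sigma^ib^i)=\mu^i-\epsilon\pi^i\Sigma^i.
\]
Moreover $\kappa^i(\pi^i\Sigma^i-\sigma^ib^i)=\pi^i(\Sigma^i-\theta^i(\nu^i)^2/n)-\theta^i\sigma^i\Pi$. Insert \eqref{eq:adelta}, solve for $\pi^i$, multiply by $\sigma^i$ and average. If $\psi_n\ne1$, the $n$ conditions are equivalent to
\begin{equation}\label{eq:nash}
\pi^i=\frac{\delta^i\mu^i+(1-\epsilon\delta^i)\theta^i\sigma^i\,\Pi}{\Lambda^i},\qquad\Pi=\frac{\varphi_n}{1-\psi_n}.
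\end{equation}
For constant data these are the formulas of \cite{LZ}. Here $\delta^i$ may depend on wealth.

Let $C=(\mu^i,\nu^i,\sigma^i,\theta^i,\dot\theta^i)_{i\le n}$. Assumption (H) consists of two conditions.
\begin{itemize}
\item[(H1)] $C$ is continuous, with values in $\mathcal O=\{\mu^i,\nu^i,\sigma^i>0,\ 0<\theta^i<1\text{ for all }i\}$.
\item[(H2)] There is an $n$-dimensional $\mathbb F$-Brownian motion $\widetilde W$ that remains a Brownian motion when $\mathbb F$ is enlarged by the path of $C$. It satisfies $\langle W^0,\widetilde W\rangle=0$ and $\langle(W^1,\dots,W^n),\widetilde W\rangle_t=\chi t$ for an invertible matrix $\chi$.
\end{itemize}
Condition (H2) holds for deterministic coefficients. It also holds if $C$ is adapted to $(W^0,B)$, where $(W^0,\dots,W^n,B)$ is an $\mathbb F$-Brownian motion with nonsingular covariance matrix. In that case take for $\widetilde W$ the normalized residual of the regression of $(W^1,\dots,W^n)$ on $(W^0,B)$. No Markov property is needed.

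An equilibrium is \emph{regular} if every $V^i$ is regular with respect to $\Theta=(Y,C)$. We now state the first main result.

\begin{theorem}\label{thm:cara}
\begin{itemize}
\item[(i)] Suppose that each $u^i$ is CARA with risk tolerance $\delta^i_0$, and that $1/(1-\psi_n)$ is locally bounded. Put
\[
\delta^i_t=\delta^i_0\,\frac{n-\theta^i_t}{n-\theta^i_0},\qquad K^i_t=\int_0^t\big(F^i_r(\kappa_0^i/\delta_0^i)-\beta^i_r\big)\dd r.
\]
Then the strategies \eqref{eq:nash} and the fields $U^i(x,t)=u^i\big(\kappa^i_0(x/\kappa^i_t+K^i_t)\big)$ form a forward Nash equilibrium.
\item[(ii)] Assume (H), and let the initial utilities be arbitrary. A regular forward Nash equilibrium exists if and only if every $u^i$ is CARA. In that case the equilibrium in (i) is the only regular one.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The strategies \eqref{eq:nash} are locally bounded, hence admissible. Each $V^i$ has the constant risk aversion $\kappa^i_0/\delta^i_0$ and the form \eqref{eq:transport}. By Proposition \ref{prop:br} it is a forward relative performance. By the derivation of \eqref{eq:nash}, $\pi^i$ is a best response.

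(ii) Under (H1) the process $\psi_n$ is continuous and less than $1$. So (i) applies to CARA data, and its equilibrium is regular.

Conversely, take any regular equilibrium. By Proposition \ref{prop:br}, the fields solve \eqref{eq:V} and the strategies satisfy \eqref{eq:nash} a.e. We use these continuous versions of the strategies. They are continuous functions of $(C_t,\mathbf a(Y_t,t))$, hence tame.

We have $Y=M\xi$ with $M_{ij}=(1_{\{i=j\}}-\theta^i/n)/\kappa^i$, and
\[
\det M=\Big(1-\frac1n\sum_i\theta^i\Big)\Big/\prod_i\kappa^i>0.
\]
It follows that $\xi$, $\beta^j$, $\log(g^j+l^j)$ and the drift and volatility of $Y$ are tame. By (H2), $\Gamma=M\operatorname{diag}(\pi^j\nu^j)\chi$. Thus (S1)--(S3) hold with $Z=Y$ and $D=|\det\Gamma|$, for every $i$.

All $\pi^j$ in \eqref{eq:nash} are positive, so $D>0$ everywhere. Now increase $\delta^i$ with $C$ and the other tolerances fixed. Then $\psi_n$ is unchanged and $\Pi$ increases strictly. So each $\pi^j$ with $j\ne i$ increases strictly, and so does $g^i$. On the other hand, $l^i=(\mu^i)^2/\Sigma^i>0$ is unchanged. Thus $Q$ is strictly monotone in $\delta^i$.

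If $a^i(\cdot,s)$ is not constant, a suitable multiple $h$ of the $i$-th unit vector therefore satisfies \eqref{eq:h}. By Proposition \ref{prop:steer}, this has probability zero. Taking rational $s$ and using continuity, a.s.\ $a^i(\cdot,t)$ is constant for all $i$ and $t$. In particular, each $u^i$ is CARA.

By \eqref{eq:transport}, $a^i$ is also constant in time. So \eqref{eq:adelta} determines $\delta^i$, then \eqref{eq:nash} determines the strategies, and \eqref{eq:transport} determines the fields.
\end{proof}

The next result shows that neither (H2) nor the positivity of the $\sigma^i$ can be dropped.

\begin{proposition}\label{prop:sharp}
There are regular forward Nash equilibria in which $u^1$ is not CARA in each of the following markets:
\begin{itemize}
\item[(a)] any market with constant coefficients that satisfies (H1) except that $\sigma^1=0$;
\item[(b)] a market with bounded coefficients that satisfies (H1).
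\end{itemize}
\end{proposition}

\begin{proof}
Agents $j\ge2$ receive CARA criteria of the form \eqref{eq:transport}. Agent $1$ receives a wave from Lemma \ref{lem:wave}. It suffices to arrange \eqref{eq:nash} and $g^1=q(g^1+l^1)$ with a constant $q$.

(a) Since $\sigma^1=0$, the quantity $\Pi$ and the strategies $\pi^j$, $j\ge2$, are constants that do not depend on $\delta^1$. So $g^1$ and $l^1$ are positive constants. Agent $1$ uses the corresponding wave and its feedback strategy.

(b) Keep all coefficients constant except $\mu^1$, and fix $0<a_1<a_2$. The strategies \eqref{eq:nash} are affine functions of $\delta^1\mu^1$. Hence $\sqrt{g^1}=G(\delta^1\mu^1)$, where $G$ is positive and Lipschitz on $[0,\infty)$. With $\delta^1=\kappa^1/\alpha$, the required identity becomes
\[
\mu^1=\sqrt{(1-q)\Sigma^1/q}\;G(\kappa^1\mu^1/\alpha).
\]
Fix $q<1$ so close to $1$ that the right side is a contraction in $\mu^1$, uniformly in $\alpha\in[a_1,a_2]$. Its fixed point $\mu^1=\hat\mu(\alpha)$ is positive and Lipschitz in $\alpha$.

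Let $\alpha(\cdot)$ and $c$ be given by Lemma \ref{lem:wave}, and consider
\[
R_t=Y^1_t+\int_0^t\big(c(g^1+l^1)-\beta^1\big)\dd r.
\]
Substitute $\delta^1=\kappa^1/\alpha(R_t)$ and $\mu^1=\hat\mu(\alpha(R_t))$ into its dynamics. This gives a closed stochastic differential equation for $R$ with bounded Lipschitz coefficients. Solve it, and define $\mu^1$ and the strategies by these formulas. Then $g^1=q(g^1+l^1)$ and $a^1(Y^1_t,t)=\alpha(R_t)$, as required.
\end{proof}

\subsection{The mean field game}\label{sec32}

Let $\Omega=\Omega^0\times\Omega^1$ carry the augmented product filtration, and let $\E^1$ denote integration over $\Omega^1$. The common noise $W^0$ lives on $\Omega^0$, whose $\sigma$-field is $\mathcal F^0$ and whose initial $\sigma$-field is trivial. The noise $W$, the integrable initial state $\xi_0$ and the initial utility $u$ live on $\Omega^1$. The last two are $\mathcal F_0$-measurable, so the population may be heterogeneous. Assume that $\mu,\nu,\sigma,1/\nu$ are bounded and that $\theta$ is as in Sect.~\ref{sec31}.

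For a strategy with $\E\int_0^T\pi_t^2\dd t<\infty$ for all $T$, the mean $\bar\xi=\E^1[\xi]$ satisfies
\[
\dd\bar\xi_t=\bar m_t\dd t+\Pi_t\dd W^0_t,\qquad\bar m=\E^1[\pi\mu-\tfrac\epsilon2\pi^2\Sigma],\qquad\Pi=\E^1[\pi\sigma].
\]
The benchmark is $N=\theta\bar\xi$, and it is held fixed when the agent deviates. We put $V=U$ and $\delta_t=1/a(Y_t,t)$.

\begin{definition}[Mean field equilibrium]\label{def:mf}
A pair $(U,\pi)$ is a mean field equilibrium if $V$ is a forward relative performance for $N$, the process $V(Y_t,t)$ is a local martingale, and $\E[\int_0^T\pi_t^2\dd t+\sup_{t\le T}\delta_t^2]<\infty$ for all $T$.
\end{definition}

Here $b=\theta\Pi$, $v=0$ and $\zeta=\theta\bar m+\dot\theta\bar\xi$. Multiplying \eqref{eq:pihat} by $\sigma$ and applying $\E^1$ shows that the best response condition is equivalent to
\begin{equation}\label{eq:mf}
\pi=\frac{\delta\mu+(1-\epsilon\delta)\theta\sigma\Pi}{\Sigma},\qquad
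\Pi=\frac{\E^1[\delta\mu\sigma/\Sigma]}{1-\E^1[(1-\epsilon\delta)\theta\sigma^2/\Sigma]}.
\end{equation}
The last denominator is at least $\E^1[\nu^2/\Sigma]$, so it is bounded away from zero. These are the formulas of \cite[Theorems 6 and 10]{P}.

Assumption (M) consists of the following conditions.
\begin{itemize}
\item[(M1)] $(\mu_t,\nu_t,\sigma_t)=(\mu,\nu,\sigma)(Z_t,C^0_t)$ for positive continuous functions $\mu,\nu,\sigma$. The processes $C^0,\theta,\dot\theta$ are continuous, adapted and $\mathcal F^0\vee\mathcal F_0$-measurable, and $\theta>0$.
\item[(M2)] $Z$ is a real It\^o process with bounded drift and volatility. For some Brownian motion $\widetilde W$ in the filtration of $\Omega^1$, the rate $|\dd\langle Z,\widetilde W\rangle_t/\dd t|$ is bounded away from zero.
\item[(M3)] For each $c$ and each $\gamma>0$, the function $z\mapsto((\mu-\epsilon\gamma\sigma)/\nu)(z,c)$ is not constant.
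\end{itemize}
For example, $Z$ may be the log-price of the agent's asset, with $\widetilde W=W$.

Under (M), every equilibrium has $\Pi>0$. By \eqref{eq:mf} and dominated convergence, $\Pi$ and $\bar m$ have continuous versions. We call an equilibrium \emph{regular} if $V$ is regular with respect to $(Z,C)$, where $C=(C^0,\theta,\dot\theta,\bar\xi,\bar m,\Pi,\log\delta_0)$ takes values in $\mathcal O=\{\theta>0,\Pi>0\}$.

\begin{theorem}\label{thm:mfcara}
If $u$ is a.s.\ CARA, with risk tolerance $\delta_0\in L^2$, then \eqref{eq:mf} with $\delta_t=\delta_0$ and \eqref{eq:transport} define a mean field equilibrium. Under (M), a regular mean field equilibrium exists only for such $u$, and this is the only regular one.
\end{theorem}

\begin{proof}
For constant $\delta_t=\delta_0$, the process $\Pi$ is bounded and $|\pi|\le L(1+\delta_0)$ for a constant $L$. Proposition \ref{prop:br} gives the first claim, and under (M) this equilibrium is regular.

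Now take a regular equilibrium under (M). The path of $C$ is $\mathcal F^0\vee\mathcal F_0$-measurable, so (S1) holds with $d=1$. The coefficients $g,l,\beta$ are continuous functions of $(Z_t,C_t)$ with $g>0$, so (S2) holds. We have
\[
\frac lg=\Big(\frac{\mu-\epsilon\theta\Pi\sigma}{\theta\Pi\nu}\Big)^2.
\]
Thus (S3) holds with a constant $D>0$ and a function $Q(z,c)$. A continuous nonconstant function on $\R$ has a nonconstant square. So (M3) shows that $Q(\cdot,c)$ is never constant, and \eqref{eq:h} holds a.s.\ for some $h$.

By Proposition \ref{prop:steer} and continuity, $a(\cdot,t)$ is constant for all $t$. Then \eqref{eq:transport} gives $\delta_t=\delta_0$, and \eqref{eq:mf} and \eqref{eq:transport} determine the equilibrium.
\end{proof}

\section{CRRA risk preferences}\label{sec4}

Now $\epsilon=1$. Strategies are fractions of wealth, wealth is positive, and the benchmark is the geometric average.

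\subsection{The $n$-agent game}

Put $\xi^i=\log X^i$ and $\overline X=(\prod_jX^j)^{1/n}$. Agent $i$ evaluates $U^i(X^i_t\overline X_t^{-\theta^i_t},t)$, where $U^i_x>0>U^i_{xx}$. Keep the notation of Sect.~\ref{sec31}, with $V^i(y,t)=U^i(e^{\kappa^i_ty},t)$. Let $\delta^i_t$ be the relative risk tolerance $-U^i_x/(xU^i_{xx})$ at the current relative wealth. Definition \ref{def:nash} and formulas \eqref{eq:adelta} and \eqref{eq:nash} remain valid.

In this setting $a^i>\theta^i/n$. Under (H1), condition \eqref{eq:inada} is therefore automatic, and regularity means only that relative risk aversion is tame.

The feedback effect can now vanish. For example, a logarithmic investor does not respond to her competitors. We call a time $s$ \emph{nondegenerate} if
\begin{equation}\label{eq:nd}
\pi^j_s\ne0\ \text{ and }\ \mu^j_s\ne\sigma^j_sb^j_s\quad\text{for all }j,\qquad\delta^j_s\ne1\quad\text{for at least two }j,
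\end{equation}
with the strategies given by \eqref{eq:nash}. At $s=0$ this is a condition on the data. It holds off a proper algebraic set of values of $(C_0,\delta_0)$, as one sees by letting $\theta\to0$ in \eqref{eq:nash}.

\begin{theorem}\label{thm:crra}
\begin{itemize}
\item[(i)] Suppose that each $u^i$ is CRRA (power or logarithmic) with relative risk tolerance $\delta_0^i$. Define $\delta^i_t$ by
\[
\kappa^i_t(1/\delta^i_t-1)=\kappa^i_0(1/\delta^i_0-1).
\]
Assume that this gives $0<\delta^i_t<\infty$ for all $t$, which is automatic if $\theta^i$ is constant or $\delta_0^i\le1$. Assume also that $1/(1-\psi_n)$ is locally bounded. Then \eqref{eq:nash} and \eqref{eq:transport} define a forward Nash equilibrium.
\item[(ii)] Assume (H). In any regular equilibrium, a.s., every $U^i(\cdot,s)$ is CRRA at every nondegenerate time $s$. In particular, if time $0$ is nondegenerate, a regular equilibrium exists only if every $u^i$ is CRRA.
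\item[(iii)] Assume (H) and the hypotheses of (i). If a.s.\ all times are nondegenerate for the equilibrium in (i), then it is the only regular equilibrium.
\end{itemize}
Thus, for constant coefficients satisfying (H1) and data satisfying \eqref{eq:nd} at time $0$, a regular equilibrium exists if and only if all $u^i$ are CRRA, and it is then unique.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:adelta}, each $a^i$ is constant. The proof of Theorem \ref{thm:cara}(i) applies.

(ii) Under (H1), the strategies \eqref{eq:nash} extend continuously to $1/\delta^j=0$, because $\theta^j\nu^j>0$. They are therefore tame. As in the proof of Theorem \ref{thm:cara}, conditions (S1)--(S3) hold, and $D>0$ exactly when all $\pi^j\ne0$.

Fix a nondegenerate time $s$ and an index $i$. Vary $\delta^i$ with $C_s$ and the other tolerances fixed. We claim that $Q$ is a nonconstant rational function of $\delta^i$.

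First, the rational function $\delta^i\mapsto\Pi$ is not constant. Otherwise \eqref{eq:nash} would make every $\pi^j$ with $j\ne i$ constant. Then $b^i$ would be constant, and so would $\pi^i$, since $\sigma^i>0$. This contradicts \eqref{eq:pihat}, because $\mu^i\ne\sigma^ib^i$.

Second, the $\pi^j$ with $j\ne i$ are affine in $\Pi$. At least one of them is nonconstant, since $\delta^j\ne1$ for some $j\ne i$. So $g^i$ is a polynomial in $\Pi$ of degree exactly two, and $l^i$ is the square of an affine function of $\Pi$. Both are positive at the current point. If $g^i/(g^i+l^i)$ were constant, then $l^i$ would be a positive multiple of $g^i$, hence nonconstant. At its real zero we would have $g^i+l^i=0$. This is impossible for any values of the strategies, as noted after \eqref{eq:gl}. The claim follows.

Consequently $\delta^i_s$ has a neighbourhood on which $D>0$, and on which $Q$ takes its current value only at $\delta^i_s$. Suppose that $a^i(\cdot,s)$ is not constant. Move the $i$-th coordinate of $Y_s$ towards a point where $a^i(\cdot,s)$ takes another value. Stop when the tolerance first differs from $\delta^i_s$ by a sufficiently small prescribed amount. This displacement $h$ satisfies \eqref{eq:h}.

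By Proposition \ref{prop:steer}, a.s.\ $a^i(\cdot,s)$ is constant at every rational nondegenerate time. The set of nondegenerate times is open in $[0,\infty)$, so continuity gives (ii).

(iii) Take a regular equilibrium and fix a sample point at which (ii) holds. Let $t_*$ be the supremum of the times $t$ such that every $a^i$ equals its initial constant on $\R\times[0,t]$. Suppose that $t_*<\infty$. By continuity, the tolerances and strategies at $t_*$ are those of (i). So $t_*$ is nondegenerate, and so are all nearby times. By (ii), the $a^i$ are constant in $y$ near $t_*$. By \eqref{eq:transport} they are then constant in time, which is a contradiction. So $t_*=\infty$, and \eqref{eq:nash} and \eqref{eq:transport} give uniqueness.

For constant coefficients, the tolerances and strategies in (i) are constant. Nondegeneracy at time $0$ then persists, which gives the last statement.
\end{proof}

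\begin{remark}
Some nondegeneracy condition is necessary. Let the coefficients be constant and satisfy (H1), and let agents $2,\dots,n$ be logarithmic. They hold $\pi^j=\mu^j/\Sigma^j$ whatever agent $1$ does. So $g^1>0$ and $l^1$ are constant. Lemma \ref{lem:wave} then gives a regular equilibrium in which agent $1$ is not CRRA.
\end{remark}

\subsection{The mean field game}

Use the setting of Sect.~\ref{sec32} with $\epsilon=1$ and $\xi=\log X$. The agent evaluates $U(X_t\overline X_t^{-\theta_t},t)$, where $\overline X=\exp\E^1[\log X]$. We put $V(y,t)=U(e^y,t)$, so that $a$ is the relative risk aversion. Condition \eqref{eq:nd} is not needed here.

\begin{theorem}\label{thm:mfcrra}
If $u$ is a.s.\ CRRA, with relative risk tolerance $\delta_0\in L^2$, then \eqref{eq:mf} with $\delta_t=\delta_0$ and \eqref{eq:transport} define a mean field equilibrium. Under (M), a regular mean field equilibrium exists only for such $u$, and this is the only regular one.
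\end{theorem}

\begin{proof}
Formula \eqref{eq:mf}, assumption (M3) and the proof of Theorem \ref{thm:mfcara} were written for both values of $\epsilon$. For $\epsilon=1$, the function $a(\cdot,0)$ is constant exactly when $u$ is CRRA.
\end{proof}

\section{Conclusion}

Within the class of regular zero-volatility criteria, and under (H), CARA preferences are necessary for a forward Nash equilibrium with the arithmetic benchmark. At nondegenerate times, CRRA preferences are necessary with the geometric benchmark. The same conclusions hold for the mean field game under (M). Under the conditions of our theorems, the explicit equilibria are unique among regular criteria of arbitrary form.

We have not shown that the regularity condition can be removed. We have also not classified the degenerate CRRA cases, or the mean field game with constant coefficients, where (M) fails. Criteria with nonzero volatility are outside the scope of our results.

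\end{document}
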